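# Higher-Order Neural Networks below Capacity: Sharp Failure Probabilities for Distinct Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely, and why, higher-order neurons fail to store $m$ random memories, no two of which are equal or opposite. Each neuron has $n+1$ inputs, degree $d$, and $N=\sum_{j\le d}\binom nj$ independent weights, where $2\le d\le c_0n$ for a small absolute constant $c_0$.

For $2^{d+1}\le m\le N-Cd2^d$, the probability that the monomial lifts of the memories are linearly dependent is asymptotic to the expected number of $(d+1)$-dimensional boxes among them. For fixed $d$ this probability is $2^{-(2^{d+1}-\log_2(2d+4)+o(1))n}$. For the remaining loads $m\le N$ we obtain an upper bound, which proves the full-rank conjecture of Venkatesh and Baldi for the spectral algorithm when $2\le d=o(n)$.

For $2\le d=o(n)$ and $2^{d+1}\le m\le3N$, the probability that a neuron cannot realize random labels is asymptotic to the sum of two terms: Schläfli's binomial tail and the expected number of boxes labeled by parity. Consequences for networks are derived.

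## 1. INTRODUCTION

A neuron of degree $d$ outputs the sign of a form of degree $d$ in its binary inputs. With $n+1$ inputs it acts as a linear threshold element on a *lift* consisting of
$$N=\sum_{j=0}^d\binom nj$$
monomials. Venkatesh and Baldi (1991) reduced the capacity problem for networks of such neurons to questions about these lifts. Their spectral algorithm stores any memories whose lifts are linearly independent, while Schläfli's counting bound limits a neuron to about $2N$ random assignments.

They conjectured that up to $N$ random lifts are independent with probability tending to one, and they suggested that independence becomes more secure as the degree rises. They also noted that small pathological sets of memories cannot be stored at all. These remarks lead to the question studied here: how small is the probability of failure, and which sets of memories cause it?

Equal or opposite memories have proportional lifts in every degree. A gain from the degree can therefore be seen only after such pairs are excluded, and we exclude them. A second obstruction is classical: no polynomial of degree $d$ has the sign of the parity of $d+1$ bits (Minsky and Papert, 1969). It can arise whenever the memories contain a *box*, that is, the $D=2^{d+1}$ states obtained from one state by flipping any of $d+1$ disjoint groups of components. Let $\lambda_m$ be the expected number of boxes among $m$ random memories; it is computed in Eq. (3).

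*For $2\le d\le c_0n$ and $m\ge D$, boxes account for almost all of the probability of failure until the load is very close to capacity. More precisely:*

- *For $m\le N-Cd2^d$, the lifts are dependent with probability $(1+O(2^{-cn}))\lambda_m$. For all $m\le N$, the same formula holds with an additional error $O(2^{-c(N-m+1)n/d})$.*
- *For $m\le3N$, a neuron fails to realize random labels with probability $(1+O(2^{-cn/d}))\sigma_m+(1+O(2^{-cn}))2^{1-D}\lambda_m$, where $\sigma_m$ is the failure probability for points in general position.*
- *For $m\le2N-4\sqrt{nDN}$, almost every failure of a fully interconnected network to store random associations is caused by a box labeled by parity.*

For $d=1$, the dominance of short linear relations has been studied by Odlyzko (1988), Kahn, Komlós, and Szemerédi (1995), Tikhomirov (2020), and Xie (2026); see also Hu, Song, and Wu (2026). Those results concern matrices with independent entries. A lift, in contrast, has $N$ entries and only $n$ random bits.

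In higher degree, Abbe, Shpilka, and Wigderson (2015) proved independence for $m\le(1-o(1))N$ when $d=o(\sqrt{n/\log n})$. Baldi and Vershynin (2019) used their estimates to count polynomial threshold functions. The closest earlier result is that of Luh (2026), who reached $m=N$ for fixed $d$ with failure probability $n^{-1/2}(\log n)^{O_d(1)}$ and asked about growing degrees. Anthony (2026) bounded the probability that a random labeling of the entire cube needs degree above $\lceil n/2\rceil$, and compared the bound with the parity obstruction. We are not aware of a published asymptotic formula for either of the failure probabilities above when $d\ge2$.

Section 2 contains the definitions. Section 3 treats linear independence, and Section 4 treats storage with unrestricted weights.

*Notation.* We write $\mathbb B=\{-1,1\}$ and $(m)_k=m(m-1)\cdots(m-k+1)$. Put $N(k,e)=\sum_{j=0}^e\binom kj$, which is zero for $e<0$. Throughout,
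$$M=2^n,\qquad D=2^{d+1},\qquad N=N(n,d),\qquad N'=N(n,d-1).$$
The positive constants $c,C$, and those implicit in $O(\cdot)$, are absolute. We always assume that $n$ is large and $2\le d\le c_0n$. The constant $c_0$ is chosen small after all other constants.

## 2. HIGHER-ORDER NEURAL NETWORKS

### 2.1. *Lifts and Samples*

Let the inputs of a neuron be $\mathbf u=(u_0,\dots,u_n)\in\mathbb B^{n+1}$, and put $x_i=u_0u_i$. The homogeneous forms of degree $d$ in $\mathbf u$, with repeated indices allowed, are exactly the functions $u_0^df(x)$ with $f$ multilinear of degree at most $d$. We identify $f$ with its coefficient vector and define the lift
$$\phi(x)=(x_I)_{|I|\le d}\in\mathbb B^N,\qquad x_I=\prod_{i\in I}x_i .$$
Up to the order of its entries, $u_0^d\phi(x)$ is the extended memory of Venkatesh and Baldi. We require all signs to be realized strictly. Any prescribed margin can then be obtained by scaling the weights.

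Two memories give the same $x$ precisely when they are equal or opposite. Accordingly, a *sample of size $m$* is a uniformly random sequence of $m$ distinct points of $\mathbb B^n$. The letters $X,X_1,X_2,\dots$ denote independent uniform points of $\mathbb B^n$.

Comparing consecutive binomial coefficients gives
$$N(k,e-1)\le\frac{3d}{n}N(k,e)\qquad(k\ge\lfloor n/2\rfloor,\ e\le d).\tag{1}$$
The standard estimates for binomial coefficients also give
$$\frac{dN}{2n}\le N'\le\frac{3dN}n,\qquad N'\ge\frac{2^dn}4,\qquad\frac{9^dn^2}{324}\le N\le\frac{M^{1/100}}3.\tag{2}$$
In particular, $X_1,\dots,X_N$ are distinct with probability at least $\frac12$. Upper bounds on probabilities therefore pass from independent points to samples at the cost of a factor $2$.

### 2.2. *Boxes*

**DEFINITION 2.1.** A *$k$-box* is the image of a map $y\mapsto x(y)$ on $\mathbb B^k$ in which each coordinate of $x$ is either a constant sign or some $\pm y_j$, and every $y_j$ occurs. Its *parity functions* are $\pm y_1\cdots y_k$ on the box and zero elsewhere. A *box* means a $(d+1)$-box in $\mathbb B^n$.

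A $k$-box is a coset of a subgroup of the multiplicative group of the cube. On the box, its parity functions are signed characters. They are orthogonal to all polynomials of degree less than $k$. Hence the lifts of a box are dependent, and no polynomial of degree at most $d$ has the signs of a parity function on it.

A box determines its parametrization up to a signed permutation of the $y_j$. By inclusion–exclusion, the number $T$ of boxes, and the expected number $\lambda_m$ of boxes in a sample, are
$$T=\frac{1}{D\,(d+1)!}\sum_{j=0}^{d+1}(-1)^j\binom{d+1}j(2d+4-2j)^n,\qquad\lambda_m=T\,\frac{(m)_D}{(M)_D}.\tag{3}$$

**PROPOSITION 2.2.** *Let $D\le m\le3N$, and let $Z$ be the number of boxes in a sample of size $m$. Then*
$$M^{-D}\le TM^{-D}\le\lambda_m\le2^{-n},\qquad\mathbf E\,Z(Z-1)\le2^{-n/2}\lambda_m .$$
*Consequently $\mathbf P\{Z=1\}=(1+O(2^{-n/2}))\lambda_m$.*

*Proof.* For $d\ge2$ we have $T\le(2d+4)^n\le M^{3D/8}$, and $m/M\le M^{-0.99}$. This gives the upper bound on $\lambda_m$; the lower bounds are immediate. Distinct boxes are cosets of equal size, so they share at most $D/2$ points. Hence
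$$\mathbf E\,Z(Z-1)\le\lambda_mT(m/M)^{D/2}\le2^{-n/2}\lambda_m.$$
Finally, $\mathbf EZ-\mathbf EZ(Z-1)\le\mathbf P\{Z=1\}\le\mathbf EZ$. ■

## 3. THE SPECTRAL ALGORITHM

The spectral algorithm inverts the Gram matrix of the extended memories. It is defined, and stores every memory, exactly when the lifts are independent. Let $\nu$ be the *nullity* of a sample, that is, $m$ minus the real rank of its lifts.

**THEOREM 3.1.** *There are absolute constants $c,c_0>0$ with the following property. Let $2\le d\le c_0n$ and $D\le m\le N$, and put $\theta=2^{-cn/d}$. Outside an event of probability $O(2^{-cn}\lambda_m+\theta^{N-m+1})$, a sample of size $m$ satisfies $\nu=Z\le1$. In particular, both $\mathbf P\{\nu\ge1\}$ and $\mathbf P\{\nu=1\}$ equal*
$$(1+O(2^{-cn}))\lambda_m+O(\theta^{N-m+1}).$$

**COROLLARY 3.2.** *(a) If $2\le d\le c_0n$ and $D\le m\le N-Cd2^d$, then $\mathbf P\{\nu\ge1\}=(1+O(2^{-cn}))\lambda_m$. For fixed $d$, in this range,*
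$$\mathbf P\{\nu\ge1\}\sim\frac{(m)_D}{D\,(d+1)!}\left(\frac{2d+4}{2^D}\right)^n.$$

*(b) If $2\le d=o(n)$, the lifts of $N$ independent uniform memories are linearly independent with probability $1-O(2^{-cn/d})\to1$. The spectral algorithm then has capacity $N$.*

Part (a) follows from the theorem because $\lambda_m\ge M^{-D}$. Part (b) follows on adding the probability, at most $N^2/M$, of a repeated point. It is Conjecture 3.4 of Venkatesh and Baldi for these degrees.

A real dependence among lifts yields a primitive integer dependence, which we reduce modulo 3. We classify the relations of small support and exclude those of intermediate support. For large support we pass to a high power of 3. Unless stated otherwise, linear algebra in this section is over $\mathbb F_3$.

### 3.1. *Ranks*

Let $\mathcal P(k,e)$ be the space of multilinear polynomials of degree at most $e$ in $k$ variables. The following bounds are known in various forms (Wei, 1991; Keevash and Sudakov, 2005). We prove the form that we use.

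**LEMMA 3.3.** *Let $0\le l\le k$ be an integer.*

*(a) If $A\subseteq\mathbb B^k$ and $|A|\ge2^l$, the degree-$e$ lifts of $A$ have rank at least $N(l,e)$.*

*(b) If all members of a subspace $V\subseteq\mathcal P(k,e)$ vanish outside a common set of at most $2^{k-l}$ points, then $\dim V\le N(k-l,e-l)$.*

*Proof.* We first show that a downward closed family of at least $2^l$ sets has at least $N(l,e)$ members of size at most $e$. Suppose that it has more than $\binom li$ members of some size $i>e$. By the Kruskal–Katona theorem it then has at least $\binom lj$ members of each size $j\le e$. Otherwise at most $2^l-N(l,e)$ of its members have size exceeding $e$.

Order the monomials by degree and then lexicographically. Call $I$ *standard* for $A$ if $x_I$, restricted to $A$, is not a combination of earlier monomials. There are $|A|$ standard sets, and the number of size at most $e$ is the rank in (a). Multiplying a dependence by a further variable shows that the nonstandard sets are upward closed. This proves (a).

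For (b), let $A$ be the common zero set of $V$. Then $\dim V$ is at most the number of nonstandard sets of size at most $e$. The complements of the nonstandard sets form a downward closed family, which we enlarge to one with exactly $2^{k-l}$ members. At most
$$2^{k-l}-N(k-l,k-e-1)=N(k-l,e-l)$$
of these have size at least $k-e$. ■

### 3.2. *Short Relations*

A *relation of degree $e$* on $\mathbb B^k$ is a nonzero function $t:\mathbb B^k\to\mathbb F_3$ orthogonal to $\mathcal P(k,e)$. Its *weight* $|t|$ is the size of its support. The lower bound in the next lemma is familiar from null designs (Frankl and Pach, 1983). The gap above the minimum has a binary counterpart in Kasami and Tokura (1970).

**LEMMA 3.4.** *A relation of degree $e\ge0$ has weight at least $2^{e+1}$. If its weight is less than $\frac54\,2^{e+1}$, it is a parity function of an $(e+1)$-box.*

*Proof.* The case $e=0$ is immediate, since any two points form a 1-box. For $e\ge1$ we use induction on $k$; there are no relations when $k=0$.

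Let $t_+$ and $t_-$ be the restrictions of $t$ to $x_k=1$ and $x_k=-1$, regarded as functions on $\mathbb B^{k-1}$. Their sum is orthogonal to polynomials of degree $e$, and their difference to polynomials of degree $e-1$. If either restriction is zero, we apply induction to the other. Otherwise both are relations of degree $e-1$, and $|t|\ge2^e+2^e$.

In the latter case suppose that $|t|<\frac52\,2^e$ and, without loss of generality, that $|t_-|\le|t_+|$. By induction, $t_-$ is a parity function of an $e$-box $B'$. If $t_++t_-=0$, then $t$ is a parity function of $B'\times\mathbb B$. Otherwise induction shows that $\pi=t_++t_-$ is a parity function of an $(e+1)$-box $B$.

If $B'\not\subseteq B$, then $|B\cap B'|\le2^{e-1}$. Hence $|t_+|\ge|B\,\triangle\,B'|\ge2^{e+1}$, which is too large. Thus $B'\subseteq B$. On $B'$ the signed characters $\pi$ and $t_-$ either coincide or differ at half of the points at least. The second alternative gives $|t|\ge2^e+2^e+2^{e-1}$, which is also too large.

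So $t_-=\pi$ on $B'$. This means that $t$ is obtained by placing $\pi$ on the graph of a function $g:B\to\mathbb B$. The function $\pi g=t_+-t_-$ is orthogonal to polynomials of degree $e-1$. In the parameters $y_1,\dots,y_{e+1}$ of $B$, this says that $g$ has degree at most one. An affine function with two nonzero linear coefficients takes all three values of $\mathbb F_3$ on the cube. Therefore $g$ is a constant or some $\pm y_j$, and its graph is an $(e+1)$-box. ■

In particular, fewer than $D$ distinct points always have independent lifts. A *circuit* is a minimal set of points whose lifts are dependent over $\mathbb F_3$.

To count circuits we use the following theorem of Mirandola and Zémor (2015). For nonzero subspaces $U,V$ of $\mathbb F^w$, let $UV$ be the span of their coordinatewise products. Then
$$\dim UV\ge\dim U+\dim V-\dim\{z\in\mathbb F^w:zUV\subseteq UV\}.\tag{4}$$

**LEMMA 3.5.** *A sample of size $m\le N$ contains a circuit of size at most $60D$ that is not a box with probability $O(2^{-cn}TM^{-D})$.*

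*Proof.* Let $S$ be such a circuit and put $w=|S|$. Lemma 3.4 gives $w\ge5D/4$. The sample contains $S$ with probability at most $(m/M)^w$.

Let $V_j$ be the restriction of $\mathcal P(n,j)$ to $S$, so that $V_aV_b=V_{a+b}$. We have $V_d=t^\perp$ for a vector $t$ with no zero entry. If $zV_j\subseteq V_j$ for some $j\le d$, then $zV_d\subseteq V_d$. So $zt$ is a multiple of $t$, and $z$ is constant. Repeated use of (4) now gives
$$\dim V_j\le1+\frac{w-2}{\lfloor d/j\rfloor}\qquad(1\le j\le d).\tag{5}$$

*The case $d<20$.* Here $w$ is bounded. Order the points of $S$. There are $O(1)$ possibilities for $V_1$, and each of the $n$ coordinate functions is a sign vector in $V_1$.

Put $v=\dim V_1<w$. We claim that $V_1$ contains at most $2^v-1$ sign vectors. Choose $v$ points of $S$ whose values parametrize $V_1$. The value at a further point is a linear form in these $v$ values. If all $2^v$ sign choices gave a nonzero value, the form would have exactly one nonzero coefficient. That coefficient would be 1, because $V_1$ contains the constants. Two points of $S$ would then coincide, which proves the claim.

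The probability contributed by given $w$ and $v$ is therefore $O(m^w(2^v-1)^n2^{-wn})$. By (5),
$$w-v\ge\Big(1-\frac1d\Big)\frac{5D}4-1+\frac2d\ge D-3 .$$
Indeed, the middle expression equals $5$, $13$, and $29.5$ for $d=2,3,4$, and it is at least $D-1$ for $d\ge5$. Thus
$$(2^v-1)2^{-w}<8\cdot2^{-D}\le(2d+4)2^{-D}.$$
There are finitely many triples $(d,w,v)$, the factor $m^w$ is polynomial in $n$, and $T\ge c(2d+4)^n$. The required bound follows.

*The case $d\ge20$.* Take $j=\lfloor d/20\rfloor\ge d/40$. By (5), $\dim V_j\le w/16$. Hence at most $w/16$ points of $S$ span all its degree-$j$ lifts.

For a large absolute integer $C$ we have $N(Cd,j)\ge C^{d/40}>60D$. By Lemma 3.3(a), this span contains the degree-$j$ lifts of fewer than $2^{Cd}$ points. There are thus at most $M^{w/16}2^{Cdw}$ circuits of size $w$. By (2) they contribute at most $M^{-0.9w}$. Summing over $w\ge5D/4$ gives $O(M^{-9D/8})$. ■

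### 3.3. *Biased Polynomials*

For an integer polynomial $f$ of degree at most $d$, define its *bias* modulo $q$ by
$$b_q(f)=\big|\mathbf E\exp(2\pi if(X)/q)\big|.$$
The study of moments of the bias follows Ben-Eliezer, Hod, and Lovett (2012). Over $\mathbb F_2$, Kaufman, Lovett, and Porat (2012) and Abbe, Shpilka, and Wigderson (2015) count biased polynomials by differencing in arbitrary directions. Such differences need not lower the degree in our setting, so we expose one coordinate at a time instead.

**PROPOSITION 3.6.** *Put $s_0=11520N'$. For every real $s\ge s_0$,*
$$\sum_fb_9(f)^s\le\exp\Big(-\frac{s}{80\cdot2^d}\Big),$$
*where $f$ ranges over the nonconstant multilinear polynomials of degree at most $d$ modulo 9. The same bound holds modulo 3.*

*Proof.* The last assertion follows from $b_3(f)=b_9(3f)$. Put $h=2880N'$ and $\beta=1/20$. Note that $|\cos(2\pi a/9)|\le1-\beta$ whenever $9\nmid a$.

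*Step 1: exposing coordinates.* Let $S=\sum_{\mu\le h}\phi(X_\mu)$, and let $S'$ be an independent copy. Orthogonality of characters gives
$$\sum_{f\bmod9}b_9(f)^{2h}=9^N\,\mathbf P\{S\equiv S'\pmod 9\}.\tag{6}$$

Group the nonconstant entries of $S$ by the largest index $i$ in the monomial. Group $i$ has $N_i=N(i-1,d-1)$ entries, and $\sum_iN_i=N-1$. Define
$$W_i=\sum_g(1-\beta)^{\#\{\mu\le h:\ g(X_\mu)\not\equiv0\}},\qquad W=\prod_{i=1}^nW_i.$$
Here $g$ ranges over the multilinear polynomials modulo 9 of degree at most $d-1$ in the first $i-1$ variables.

Condition on the first $i-1$ coordinates of all the points; these determine $W_i$. By Fourier inversion, group $i$ takes any prescribed value modulo 9 with conditional probability at most
$$9^{-N_i}\sum_g\prod_\mu|\cos(2\pi g(X_\mu)/9)|\le9^{-N_i}W_i.$$
Successive conditioning yields $\mathbf E[\mathbf 1_{\{S\equiv y\}}/W]\le9^{1-N}$ for every $y$. Let $W'$ be the copy of $W$ belonging to $S'$. By symmetry,
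$$\mathbf P\{S\equiv S'\}\le2\,\mathbf P\{S\equiv S',\,W\le W'\}\le2\,\mathbf E\big[\mathbf 1_{\{S\equiv S'\}}W'/W\big]\le2\cdot9^{1-N}\,\mathbf EW.\tag{7}$$

*Step 2: passing to ranks.* Let $J$ contain each index $\mu\le h$ independently with probability $\beta$. Then $W_i$ is the average over $J$ of the number of $g$ that vanish modulo 9 at all $X_\mu$ with $\mu\in J$. This number is at most $9^{\kappa_i(J)}$, where $\kappa_i(J)$ is the dimension of the corresponding subspace of $\mathcal P(i-1,d-1)$ over $\mathbb F_3$.

Chernoff's bound gives $\mathbf P\{|J|<72N'\}\le e^{-18N'}\le9^{-N_i}$. Hence
$$W_i\le2\,\mathbf E_J\big[9^{\kappa_i(J)}\ \big|\ |J|\ge72N'\big].$$
Set
$$R_i=N(\max\{i-1,\lfloor n/2\rfloor\},\,d-2),\qquad a_i=\frac{R_1+\dots+R_n}{R_i}.$$
Then $\sum_i1/a_i=1$, and $\sum_iR_i\le2\sum_iN(i-1,d-2)\le2N'$. Write $\kappa_i$ for $\kappa_i(\{1,\dots,72N'\})$. The inequalities of Hölder and Jensen give
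$$\mathbf EW\le2^n\prod_i\big(\mathbf E\,9^{a_i\kappa_i}\big)^{1/a_i}.\tag{8}$$

*Step 3: the tail of $\kappa_i$.* Fix $i$ and put $k=i-1$. Let $e^{-\gamma_j}$ be the largest fraction of $\mathbb B^k$ on which a $j$-dimensional subspace of $\mathcal P(k,d-1)$ vanishes identically. The sequence $\gamma_j$ is nondecreasing, and we allow the value $\infty$. We claim that
$$j\le4\gamma_jR_i,\qquad\sum_{j=1}^{N_i}\frac1{\gamma_j}\le4N'.\tag{9}$$

If $\frac12<\gamma_j<\infty$, put $l=\lceil\gamma_j/\ln2\rceil\le4\gamma_j$. Lemma 3.3(a) gives
$$j\le N(k,d-1)-N(k-l,d-1)\le lR_i.$$
If instead $2^{-l-1}<\gamma_j\le2^{-l}$ with $l\ge1$, then Lemma 3.3(b) and (1) give
$$j\le N(k,d-1-l)\le4^{1-l}R_i\le4^{-l}N'.$$
The first part of (9) follows in both cases. The sum in (9) is at most $2N'+\sum_{l\ge1}2^{l+1}4^{-l}N'=4N'$.

Now expose the points one at a time and follow the dimension of the space vanishing on them. Conditionally on the past, the number of draws spent at dimension $l$ is stochastically dominated by one plus an exponential variable of rate $\gamma_l$. Its moment generating function at $0<z\le\gamma_l/2$ is at most $\exp(z(1+2/\gamma_l))$.

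If $\kappa_i\ge j$, more than $72N'$ draws are spent at dimensions $l\ge j$. Taking $z=\gamma_j/2$ and using (9), we obtain
$$\mathbf P\{\kappa_i\ge j\}\le\exp\big(-\tfrac12\gamma_j(72N'-9N')\big)\le e^{-31\gamma_jN'}.$$
The probability is zero if $\gamma_j=\infty$. On the other hand, (9) gives $9^{a_ij}\le9^{8\gamma_jN'}\le e^{18\gamma_jN'}$. Therefore $\mathbf E\,9^{a_i\kappa_i}\le1+N'\le2^n$.

*Step 4: larger exponents.* By (6)–(8), $\sum_fb_9(f)^{2h}\le18\cdot4^n$.

A nonconstant $f$ can be written as $f_0+x_ig$, where neither $f_0$ nor $g$ involves $x_i$, and $g\not\equiv0\pmod9$. Apply Lemma 3.3(b) to $g$, or to $g/3$ if 3 divides $g$. It shows that $g(X)\not\equiv0\pmod 9$ with probability at least $2^{-d}$. Averaging first over $x_i$ gives $b_9(f)\le1-\beta2^{-d}$.

The sum in the proposition is thus at most $18\cdot4^n\exp(-\beta2^{-d}(s-2h))$. Since $s\ge4h$, and $\beta2^{-d}h\ge36n$ by (2), this is at most $\exp(-\beta2^{-d}s/4)$. ■

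### 3.4. *Long Relations*

For a sequence of points, a relation means a nonzero coefficient vector $t$ with $\sum_\mu t_\mu\phi(X_\mu)=0$.

**LEMMA 3.7.** *The probability that $X_1,\dots,X_N$ satisfy a relation modulo 3 of weight between $60D$ and $N/3$ is $O(M^{-2D})$.*

*Proof.* Let $p_w$ be the largest probability that a given vector of weight $w$ is a relation. There are at most $(2eN/w)^w$ such vectors.

*The range $60D\le w\le N'/2$.* Put
$$L=\Big\lfloor\min\Big\{\frac n4,\ \frac n{6d}\ln\frac{N'}w\Big\}\Big\rfloor .$$
Since $N(k-1,d-1)\ge(1-d/k)N(k,d-1)$, we have $N(n-2L,d-1)\ge N'e^{-6Ld/n}\ge w$.

Consider the degree-$(d-1)$ lifts of the first $n-L$ coordinates of the $w$ points in the support. By Lemma 3.3(a), each lies in the span of its predecessors with conditional probability at most $2^{-L}$. Their rank is therefore at most $w/2$ with probability at most $2^{w-Lw/2}$.

If the rank is larger, the relation imposes more than $w/2$ independent linear conditions on the $w$ signs in each of the last $L$ coordinates. These conditions all hold with probability at most $2^{-Lw/2}$. Thus $p_w\le2^{w+1-Lw/2}$.

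We next check that $\log_2(8eN/w)\le L/4$. When $L=\lfloor n/4\rfloor$, this follows from (2). Otherwise it follows from $N/w\le(2n/d)(N'/w)$ and $N'/w\ge2$, because $n/d$ is large. So weight $w$ contributes at most $2^{-Lw/4}$.

If $L=\lfloor n/4\rfloor$, then $Lw/4\ge3nD$. Otherwise $w>N'e^{-3d/2}$ and $L\ge cn/d$. By (2), we then have $Lw/4\ge cNe^{-3d/2}\ge3nD$. The whole range contributes at most $NM^{-3D}$.

*The range $w>N'/2$.* Fourier inversion gives $p_w\le3^{-N}\sum_fb_3(f)^w$, where the sum includes the three constant polynomials. For $w\le s_0$, Jensen's inequality and Proposition 3.6 yield
$$p_w\le(4\cdot3^{-N})^{w/s_0}\le e^{-Nw/s_0}.$$
Here $N/s_0\ge cn/d$, whereas $2eN/w\le8en/d$. Each such weight therefore contributes at most $e^{-Nw/(2s_0)}\le e^{-cN}$.

For $w\ge s_0$ we have $p_w\le4\cdot3^{-N}$, and there are at most $2^{4N/3}$ vectors of weight at most $N/3$. These contribute $O(e^{-cN})$ in all. By (2), $Ne^{-cN}\le M^{-2D}$. ■

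Let $\tau=2^{-N/(10s_0)}$, and let $Q$ be the largest power of 3 not exceeding $\tau^{-1/2}$. By (2), $\log Q$ is of exact order $n/d$. We choose the constant in $\theta$ so that $4/Q\le\theta$.

The next lemma shows that polynomials vanishing at many random points are nearly unbiased modulo $Q$. Counting structured kernel vectors in this way is a standard strategy for matrices with independent entries; see Tikhomirov (2020) and Ferber *et al.* (2021).

**LEMMA 3.8.** *Let $0\le a\le N/2$ be an integer with $Q^a\le2^{N/2}$. With probability $1-O(e^{-cN/2^d})$, every $f\in\mathbb Z^N$ that vanishes at $X_1,\dots,X_{N-a}$ and is nonzero modulo $Q$ satisfies $b_Q(f)\le\tau$.*

*Proof.* Suppose that the conclusion fails, and divide an offending polynomial by a power of 3. We find a modulus $q=3^j$ with $3\le q\le Q$, and an integer polynomial $f\not\equiv0\pmod3$ that vanishes at the points and has $b_q(f)>\tau$. Choose the pair $(q,f)$ with $q$ least.

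First let $q=3$. Then $f$ is nonconstant modulo 3. Put $\rho(f)=\mathbf P\{f(X)\equiv0\pmod3\}$. A given class modulo 3 vanishes at all the points with probability at most $\rho(f)^{N/2}$.

By Proposition 3.6, at most $\tau^{-s_0}=2^{N/10}$ nonconstant classes have bias exceeding $\tau$. Those with $\rho\le\frac34$ contribute at most $2^{N/10}(3/4)^{N/2}\le e^{-cN}$. If $\rho>\frac34$, then $b_3\ge(3\rho-1)/2\ge\rho^2$. These classes contribute at most $\sum_fb_3(f)^{N/4}\le e^{-cN/2^d}$, where the sum is over nonconstant classes.

Now let $q\ge9$. By minimality, every nontrivial Fourier coefficient of the law of $f(X)$ modulo $q/3$ has absolute value at most $\tau$. Hence
$$\mathbf P\{f(X)\equiv0\pmod q\}\le3/q+\tau\le4/q.\tag{10}$$

The average of $b_q^{s_0}$ over all classes is the probability that two independent sums of $s_0/2$ lifts agree modulo $q$. This is at most the probability that they agree modulo 9, which is at most $10\cdot9^{-N}$ by Proposition 3.6. By Markov's inequality, at most $q^N8^{-N}$ classes have $b_q>\tau$.

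The probability that some such class satisfying (10) vanishes at all the points is at most
$$q^N8^{-N}(4/q)^{N-a}\le Q^a2^{-N}\le2^{-N/2}.$$
It remains only to sum over the fewer than $n$ values of $q$. ■

**LEMMA 3.9.** *For $m\le N$, the probability that $X_1,\dots,X_m$ satisfy an integer relation with more than $N/3$ coefficients prime to 3 is $O(\theta^{N-m+1}+M^{-2D})$.*

*Proof.* Put $r=N-m$, and let $r_0$ be the least integer with $(4/Q)^{r_0}\le M^{-2D}$. Then $r_0=O(dD)$ and $Q^{r_0}=2^{O(nD)}$. The event in the lemma increases with $m$, so it suffices to prove the bound $O((4/Q)^{r+1}+M^{-2D})$ for $r\le r_0$.

Let $k=r+1$; by (2), $k\le N/12$. If the relation exists, its coefficients are all prime to 3 on at least a fraction $4^{-k}$ of the $k$-subsets of indices. By exchangeability, the probability sought is at most $4^k\mathbf P(\mathcal A)$. Here $\mathcal A$ is the event that some integer relation has its last $k$ coefficients prime to 3.

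Condition on the first $m-k$ points, and let $\Lambda\subseteq\mathbb Z^N$ be the lattice of polynomials vanishing at them. Its rank is at least $r+k$, and $\Lambda\cap Q\mathbb Z^N=Q\Lambda$. By (2), Lemma 3.8 applies with $a=r+k$. Suppose that its conclusion holds.

On $\mathcal A$ there are units $t_{m-k+1},\dots,t_m$ modulo $Q$, normalized so that $t_m=1$, with
$$\sum_{\mu>m-k}t_\mu f(X_\mu)\equiv0\pmod Q\qquad\text{for all }f\in\Lambda .$$
For fixed units, the probability of this event is the average over $f\in\Lambda/Q\Lambda$ of $\prod_\mu\mathbf E\exp(2\pi it_\mu f(X)/Q)$. It is therefore at most
$$Q^{-(r+k)}+\tau^k\le2Q^{-(r+k)}.$$
There are at most $Q^{k-1}$ choices of units. The probability in the lemma is consequently at most
$$4^{r+1}\big(2Q^{-(r+1)}+O(e^{-cN/2^d})\big).$$
By (2), the second term contributes $O(M^{-2D})$. ■

*Proof of Theorem 3.1.* Exclude the events of Lemmas 3.5, 3.7, and 3.9, together with the event $Z\ge2$. By Proposition 2.2, their total probability is $O(2^{-cn}\lambda_m+\theta^{N-m+1})$.

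The integer relations of the sample form a saturated lattice of rank $\nu$. Its reduction modulo 3 is therefore a space of dimension $\nu$. By Lemmas 3.7 and 3.9, each vector in this space has weight less than $60D$.

Every relation is a linear combination of relations supported on circuits inside its support. By Lemma 3.5, these circuits are all boxes. Each box carries only one relation up to scaling, by Lemma 3.4. Hence $\nu\le Z\le1$. Conversely, a box gives a real relation, so $\nu=Z$. The formulas now follow from Proposition 2.2. ■

## 4. MAXIMAL CAPACITY

We now allow arbitrary weights. Give the points of a sample independent uniform labels in $\mathbb B$. Let $F_m$ be the probability that no real polynomial of degree at most $d$ has the prescribed signs. For vectors in general position in $\mathbb R^N$, Schläfli's formula (see Cover, 1965) gives the failure probability
$$\sigma_m=2^{1-m}\sum_{j\ge N}\binom{m-1}j .$$

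**THEOREM 4.1.** *For $2\le d\le c_0n$ and $D\le m\le3N$,*
$$F_m=\big(1+O(2^{-cn/d})\big)\sigma_m+\big(1+O(2^{-cn})\big)2^{1-D}\lambda_m .$$

*Proof.* Winder (1966) showed that the number of homogeneously separable labelings of $m$ nonzero real vectors is
$$\sum_U(-1)^{|U|-\operatorname{rank}U},$$
where $U$ ranges over all subsets of the vectors. As in Anthony (2026), we read this probabilistically. The fraction of nonseparable labelings is twice the probability that a uniformly random subset has odd nullity.

Let $P_u=2^{-m}\binom mu$. A random subset of a sample, given that it has size $u$, is a sample of size $u$. In general position its nullity would be $\max\{u-N,0\}$. Hence
$$F_m-\sigma_m=2\sum_uP_u\varepsilon_u,$$
where $\varepsilon_u$ is the difference between the two probabilities of odd nullity.

For $u<D$ we have $\varepsilon_u=\lambda_u=0$. For $D\le u\le N$, Theorem 3.1 gives
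$$\varepsilon_u=(1+O(2^{-cn}))\lambda_u+O(\theta^{N-u+1}).$$
For $u>N$, the two nullities agree unless the first $N$ lifts are dependent. Thus $\varepsilon_u=O(\theta)$.

We have $\sum_uP_u\lambda_u=2^{-D}\lambda_m$, while $\sum_{u>N}P_u\le\sigma_m$ and $\lambda_u\le2^{-n}\le\theta$. It follows that
$$F_m=(1+O(\theta))\sigma_m+(1+O(2^{-cn}))2^{1-D}\lambda_m+O\Big(\sum_{u\le N}P_u\theta^{N-u+1}\Big).$$

If $m\ge3N/2$, then $P_{u-1}\le3P_u$ for $u\le N+1$. So $P_u\le3^{N+1-u}\sigma_m$ for $u\le N$, and the last sum is $O(\theta\sigma_m)$.

If $m<3N/2$, then $\sum_{u>7N/8}P_u\le e^{-cN}$, and the remaining terms total at most $\theta^{N/8}$. By (2), both quantities are $O(2^{-n}2^{-D}\lambda_m)$. ■

For a network, each neuron receives a sample and labels as in Section 2.1: a required output $v$ at the input $\mathbf u$ becomes the label $u_0^dv$ at the point $x$. Call a box in a neuron's sample a *parity witness* if its labels form a parity function. A parity witness makes storage impossible.

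**THEOREM 4.2.** *Let $2\le d\le c_0n$ and $D\le m\le2N-4\sqrt{nDN}$.*

*(a) Choose $m$ uniform keys in $\mathbb B^{n+1}$, conditioned so that no two are equal or opposite. Associate with each an independent uniform vector in $\mathbb B^{n+1}$. The probability that no fully interconnected network of degree $d$ maps every key to its associate in one synchronous step is*
$$(1+O(2^{-cn}))\big(1-(1-2^{1-D})^{n+1}\big)\lambda_m .$$

*(b) Assume also that $d=o(n/\log n)$. Choose $m$ uniform memories in $\mathbb B^{n+2}$, conditioned so that all pairwise Hamming distances lie between 2 and $n$. Consider networks of degree $d$ in which each neuron receives input from the other $n+1$ neurons only. The probability $P$ that no such network makes every memory stable satisfies*
$$(1-o(1))\,2^{1-D}\lambda_m\le P\le(1+o(1))(n+2)\,2^{1-D}\lambda_m .$$

*In both cases, conditionally on failure, a parity witness exists with probability $1-O(2^{-cn})$.*

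*Proof.* Put $p=2^{1-D}\lambda_m$. Hoeffding's inequality gives
$$\sigma_m\le\exp\big(-(2N-m)^2/(4N)\big)\le e^{-4nD}.$$
So Theorem 4.1 yields $F_m=(1+O(2^{-cn}))p$. By Proposition 2.2, a given neuron has a parity witness with probability $(1+O(2^{-n/2}))p$. It therefore fails without a witness with probability $O(2^{-cn}p)$. Summing over the neurons changes only the constant $c$.

(a) All neurons have the same sample, and their labels are independent. A given box in the sample is a witness for some neuron with probability $1-(1-2^{1-D})^{n+1}$. Proposition 2.2 now gives the formula and the conditional statement.

(b) Start with independent memories. Let $\mathcal S_i$ be the event that no two are equal or opposite after component $i$ is deleted. The conditioning event is $\mathcal S=\bigcap_i\mathcal S_i$, and $\mathbf P(\mathcal S)=1-o(1)$.

Given $\mathcal S_i$, neuron $i$ has a sample with independent uniform labels. This proves the upper bound. It also shows that failure without any witness has probability $O(2^{-cn}p)$ given $\mathcal S$.

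For the lower bound, condition on $\mathcal S_1$. The event $\mathcal S$ holds if no two points in the sample of neuron 1 are at Hamming distance 1 or $n$. Call such a pair *close*.

A box has no close pair if at least two coordinates are constant and each $y_j$ occurs at least twice. Among the $(2d+4)^n$ assignments of coordinates, the fraction violating this condition is at most
$$(d+2)(n+1)e^{-(n-1)/(d+2)}=o(1).$$
So all but a fraction $o(1)$ of the boxes have no close pair. Given that the sample contains a specified box, the other points create a close pair with probability $O(nm^2/M)=o(1)$.

The labels are independent of the points. Hence the probability that neuron 1 has a witness while $\mathcal S$ fails is $o(p)$. The lower bound follows, and with it the conditional statement. ■

## 5. CONCLUDING OBSERVATIONS

1. For fixed $d$, the failure probabilities in Corollary 3.2(a) and Theorem 4.2 are all $2^{-(E_d+o(1))n}$, where
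$$E_d=2^{d+1}-\log_2(2d+4).$$
Thus $E_2=5$, $E_3\approx12.68$, and $E_4\approx28.42$. Within the stated ranges the exponent does not depend on the load, and it more than doubles with each additional degree. This gives a precise form to the strengthening anticipated by Venkatesh and Baldi.

2. The choice of the prime 3 matters. In the usual reduction to binary Reed–Muller codes, every affine subspace of dimension $d+1$ over $\mathbb F_2$ is dependent. For fixed $d$ there are of the order of $2^{(d+2)n}$ such subspaces, but only of the order of $(2d+4)^n$ boxes. The probability of dependence modulo 2 therefore has a different exponent.

3. For $N-Cd2^d<m\le N$, we have not shown that the probability of dependence is asymptotic to $\lambda_m$, although we expect it to be. At $m=N$ and fixed $d$ our bound is exponentially small, but the argument here does not give the rate $2^{-n+o(n)}$ conjectured by Luh (2026) for independent memories. Theorem 4.1 has no corresponding gap in the load, since Schläfli's term absorbs the error.

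4. The networks of Theorem 4.2 have unrestricted, generally asymmetric weights and allow repeated input indices. We have not treated symmetric weights, or the zero-diagonal model in which all indices of a weight are distinct. No attempt has been made to optimize $c_0$.
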